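# A short proof of the GLiDeR error bound for bounded covariates

Claude

*Autonomous unpublished manuscript*

## Summary

The GLiDeR procedure of Koch, Vock, and Wolfson (2018) fits an outcome model and a treatment model under a common adaptive group lasso penalty. Their Theorem 1 bounds the error in the coefficients of the covariates related to the outcome. We give a short proof of that inequality whose only probabilistic tool is Bernstein's inequality for scalar averages. We assume bounded covariates, sub-exponential residuals, a bound on the coefficients, and the Group Stabil condition for the covariates rescaled by the adaptive weights. Both models may be misspecified, the weights may depend on the data, and the intercepts and treatment main effect are unpenalized. The required penalty level is explicit. It has order $\sqrt{\log(2p)/n}$ when the constants are bounded and no covariate is related to treatment alone. Such covariates add a second requirement on the penalty, and an example shows that they can destroy consistency for the full-model coefficients.

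**Keywords:** Adaptive weights; Causal inference; Group lasso; Oracle inequality.

## 1. Introduction

A doubly robust estimator of a causal effect is built from two fitted regressions, one for the outcome and one for the treatment. With many covariates both fits need regularization, and one would like to know how far the regularized coefficients are from their targets. Koch et al. (2018) answer this question for GLiDeR (Group Lasso and Doubly Robust Estimation) using concentration inequalities of Blazère, Loubes, and Gamboa (2014), who in turn extend work of Bunea (2008).

The main difficulty is that curvature is assumed for the population, while the estimator minimizes a sample loss. Blazère et al. (2014) compare the two losses uniformly. They split the empirical process into linear and nonlinear parts, bound the supremum of the normalized nonlinear part over a ball, and show separately that the estimator lies in that ball. Uniform bounds of this kind are usually obtained by symmetrization, contraction, concentration of a supremum, and peeling. van de Geer (2007) replaces peeling by convexity, but still needs the supremum. Huang and Zhang (2012) argue directly from the optimality conditions of a weighted lasso. However, their curvature conditions concern the observed design, and outside the linear model they also restrict the penalty from above. A design condition can be transferred from population to sample by comparing Gram matrices entrywise (van de Geer and Bühlmann, 2009), but the usual transfer requires the sparsity times $\sqrt{\log p/n}$ to be small. The theorem of Koch et al. has no such restriction.

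In this paper, we prove the bound without comparing the two losses and without establishing a design condition for the sample. We differentiate the objective at its minimizer in one direction and use the resulting inequality twice. The first use shows that the error is bounded. The entrywise error of the Gram matrix then costs only a term *linear* in the estimation error, and in the second use the penalty absorbs that term. Clipping three coordinates of the direction takes care of the unpenalized coefficients.

Most ingredients are known. The first-order inequality follows Huang and Zhang (2012, Lemma 1), preliminary bounds on the error appear in Bunea (2008) and Blazère et al. (2014), and entrywise control of a quadratic form on an $\ell_1$ ball is used by Greenshtein and Ritov (2004). The final cone argument is standard (Bickel, Ritov, and Tsybakov, 2009). Our contribution is this way of combining them, together with the clipping step.

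Section 2 gives the notation and assumptions. Section 3 states the bound and examines its hypotheses, and Section 4 concludes. The whole proof of the theorem is in Appendix A.

## 2. Preliminaries

### 2.1 Notation

We observe $n$ independent copies of $(Y,A,\mathbf V)$, where $Y$ is the outcome, $A\in\{0,1\}$ is the treatment, and $\mathbf V=(V_1,\dots,V_p)$ satisfies $|V_g|\le L$ for all $g$. Sample averages are denoted by $\mathbb P_n$. Put

$$Z_1=(\mathbf V,\;L(1-A),\;LA),\qquad Z_2=(\mathbf V,\;L).$$

The last two columns of $Z_1$ are a reparametrization of the usual intercept and treatment main effect. The parameter $\beta=(\alpha,\gamma)\in\mathbb R^{p+2}\times\mathbb R^{p+1}$ consists of $p$ groups $\beta_g=(\alpha_g,\gamma_g)$ and three unpenalized coordinates, which we call intercepts. The linear predictors are $\eta_1=Z_1^T\alpha$ and $\eta_2=Z_2^T\gamma$, with losses

$$\phi_1(x)=\tfrac12(Y-x)^2,\qquad \phi_2(x)=\log(1+e^x)-Ax.$$

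Theorem 1 and its proof apply equally to positive multiples of these losses.

Given nonzero initial estimates $v_1,\dots,v_p$, define

$$W_g=\frac{\sqrt2}{|v_g|},\qquad N_J(\beta)=\sum_{g\in J}W_g\|\beta_g\|_2,\qquad m=\frac{\max_g|v_g|}{\sqrt2}.$$

We write $N=N_{\{1,\dots,p\}}$, so that $\sum_g\|\beta_g\|_2\le mN(\beta)$. A GLiDeR estimate is any

$$\hat\beta\in\operatorname*{argmin}_\beta\ \big[\mathbb P_n\{\phi_1(\eta_1)+\phi_2(\eta_2)\}+\lambda_nN(\beta)\big].\tag{1}$$

The true or least false parameter $\beta^*$ satisfies $E(e_jZ_j)=0$ for $j=1,2$, where $e_j=\phi_j'(\eta_j^*)$. Let

$$S=\{g\le p:\alpha_g^*\ne0\},\qquad \zeta^*=2|S|,\qquad R=N_{S^c}(\beta^*).$$

Thus $R=0$ exactly when no covariate is related to treatment alone. We take $S$ to be nonempty, since otherwise the inequality of Koch et al. is trivial.

### 2.2 Assumptions

Koch et al. leave the Group Stabil condition and the constants $k$ and $c_n$ to a Web Appendix, which we have not been able to consult. We therefore follow the definitions in their source, Blazère et al. (2014, Sections 2 and 3.1), adapted to the weights and intercepts in (1). Section 3.3 treats other conventions.

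**(C1)** For some $\sigma>0$, $E|e_j|^q\le q!\,\sigma^q$ for $j=1,2$ and all integers $q\ge2$.

**(C2)** $mN(\beta^*)\le B$, and each intercept of $\beta^*$ lies in $[-B,B]$.

**(C3)** (*Group Stabil, with $c_0=3$ and $\varepsilon=1/(2n)$.*) Let $\Sigma$ be block diagonal with blocks $E(Z_1Z_1^T)$ and $E(Z_2Z_2^T)$. For some $0<k<1$,

$$\delta^T\Sigma\delta\ge k\sum_{g\in S}\frac{\|\delta_g\|_2^2}{v_g^2}-\varepsilon\quad\text{whenever}\quad N_{S^c}(\delta)\le3N_S(\delta)+\varepsilon.$$

The curvature constant is

$$c_n=\tfrac12\min_{j=1,2}\ \min_{|x|\le L(9B+1/n)}\phi_j''(x)>0.$$

Since $\eta_1^*$ and $e_2$ are bounded, (C1) holds whenever $Y$ is sub-exponential, as it is in the setting of Blazère et al. Condition (C3) is their condition written for the covariates $|v_g|V_g$, the rescaling that turns an adaptive penalty into an ordinary one (Zou, 2006).

We use only one consequence of (C3):

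$$\delta^T\Sigma\delta\ge \frac{k}{\zeta^*}N_S(\delta)^2\quad\text{whenever}\quad N_{S^c}(\delta)\le3N_S(\delta).\tag{2}$$

To obtain it, apply (C3) to $s\delta$, divide by $s^2$, let $s\to\infty$, and use the Cauchy–Schwarz inequality.

## 3. Error bounds

### 3.1 The main theorem

Fix $\nu>0$ and set

$$t=(\nu+2)\log(2p),\qquad \tau=2\sqrt{t/n}+t/n,\qquad \lambda_0=20\,mL\tau\,(\sigma+16c_nLB).$$

**Theorem 1:** *Assume $|V_g|\le L$ for all $g$, and (C1). There is an event of probability at least $1-8(2p)^{-\nu}$ on which the following holds. For all $v,B,k$ satisfying (C2) and (C3), all $\lambda_n\ge\lambda_0$, and every solution of (1),*

$$N(\hat\beta-\beta^*)\le\frac{\lambda_n\zeta^*}{c_nk}+8R.\tag{3}$$

*In particular, for all $\lambda_n\ge\max\{\lambda_0,\ 3c_nkR/\zeta^*\}$,*

$$\sum_{g=1}^p\big\|(\hat\beta_g-\beta_g^*)I(\alpha_g^*\ne0)\big\|_2\le\frac{\max_g|v_g|}{\sqrt2}\left\{\frac{4}{c_nk}\lambda_n\zeta^*+\Big(1+\frac1{\lambda_n}\Big)\frac1{2n}\right\}.\tag{4}$$

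Inequality (4) is the conclusion of Theorem 1 of Koch et al., with the penalty level and the probability made explicit. The proof shows that it remains true with the indicator and the last term removed.

Their hypothesis $\log(2p)/n\le1$ is needed only to simplify the threshold, since it gives $\tau\le3(\nu+2)\sqrt{\log(2p)/n}$. If also $R=0$ and $m,L,\sigma,B,1/k$ are bounded, the choice $\lambda_n=\lambda_0$ gives $\sum_g\|\hat\beta_g-\beta^*_g\|_2=O\big(\zeta^*\sqrt{\log(2p)/n}\big)$ on the event of the theorem.

That event involves neither $v$ nor $\lambda_n$, so both may be computed from the data. Sample standardization is covered for the same reason. Centering a covariate changes only the intercepts, and rescaling it amounts to changing $v_g$. Dividing $Y$ by its sample standard deviation $\hat s$ divides $\alpha^*$ and $e_1$ by $\hat s$, and the deterministic part of the proof then applies with $\sigma\max(1,1/\hat s)$ in place of $\sigma$.

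### 3.2 Covariates related only to treatment

Adaptive weights are designed to remove covariates related only to treatment, so $R$ can be large when such covariates exist. The natural target is then the reduced treatment model, as for the outcome-adaptive lasso of Shortreed and Ertefaie (2017). Let $\gamma^\dagger$ be the least false parameter of the logistic model containing the intercept and the covariates in $S$, padded with zeros. Put $\beta^\dagger=(\alpha^*,\gamma^\dagger)$ and $m'=\max_{g\notin S}|v_g|/\sqrt2$, with $m'=0$ if $S^c$ is empty.

**Corollary 1:** *Assume the conditions of Theorem 1 with $\beta^\dagger$ in place of $\beta^*$. With probability at least $1-8(2p)^{-\nu}$, for all $v,B,k$ satisfying (C2) and (C3) and all $\lambda_n\ge\lambda_0+4Lm'$,*

$$N(\hat\beta-\beta^\dagger)\le\frac{\lambda_n\zeta^*}{c_nk}.$$

The proof is in Appendix B. The threshold keeps its order if $m'=O_p(\sqrt{\log(2p)/n})$. The corollary also shows that $R$ cannot be left out of both the threshold and the constants in (4).

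*Example 1.* Let $V_1,V_2$ be independent and uniform on $\{-1,1\}$, let $P(A=1\mid\mathbf V)=\operatorname{expit}(V_1+V_2)$, and let $Y$ equal $V_1$ plus independent standard normal noise. Take $v$ to be the least squares estimate, and let $\lambda_n\to0$ with $\sqrt n\lambda_n\to\infty$.

Here $\Sigma$ is positive definite, $v_1\to_p1$, and $m'=O_p(n^{-1/2})$. Corollary 1, with fixed $B,k$ and slowly increasing $\nu$, gives $\hat\gamma_1\to_p\gamma_1^\dagger$. The reduced model is saturated, so

$$\gamma_1^\dagger=\operatorname{logit}\left\{\frac{\operatorname{expit}(2)+\operatorname{expit}(0)}2\right\}\approx0.80,$$

whereas $\gamma_1^*=1$. Hence (4) fails with probability tending to one if $c_nk$ is bounded away from zero. The cause is the familiar noncollapsibility of logistic coefficients.

### 3.3 The role of the weights

Suppose Group Stabil is instead stated without the divisors $v_g^2$. Then (2), and hence Theorem 1, holds with $k$ replaced by $k\min(1,\min_{g\in S}v_g^2)$. If the restricted set is also unweighted, the same is true provided $\max_{g\notin S}|v_g|\le\min_{g\in S}|v_g|$, because the cone in (2) then lies inside the unweighted one. Stating (C3) for the full support of $\beta^*$ in place of $S$ only strengthens the assumption.

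If no particular order is required of the penalty, the convention is immaterial. Step 3 of the proof gives $N(\hat\beta-\beta^*)\le3N(\beta^*)$ without (C2) or (C3). So (4) holds for *any* positive constants $c_n$ and $k$ once $\lambda_n\ge\max\{20mL\tau\sigma,\ c_nkN(\beta^*)/\zeta^*\}$. For penalties tending to zero, however, the constants must reflect the weights.

*Example 2.* Let $p=1$, let $V_1$ be uniform on $\{-1,1\}$, and let $A$ be an independent fair coin. Let $Y$ equal $\theta V_1$ plus independent standard normal noise, where $0<\theta<1$. Choose $v$ and $\lambda_n$ as in Example 1. We may take $L=B=1$, so $c_n$ has a limit $c>0$ free of $\theta$. The condition without divisors holds with $k=1/2$.

Theorem 1, applied with $k=\theta^2/4$, gives $\hat\beta_1\to_p(\theta,0)$. The optimality conditions for $\alpha$ give

$$s_n^2(v_1-\hat\alpha_1)=\lambda_nW_1\hat\alpha_1/\|\hat\beta_1\|_2,$$

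where $s_n^2\to_p1$ is the pooled within-arm variance of $V_1$. Thus $(\theta-\hat\alpha_1)/\lambda_n\to_p\sqrt2/\theta$. With $k=1/2$, the right side of (4) divided by $\lambda_n$ tends to $8\sqrt2\,\theta/c$, which is smaller when $\theta^2<c/8$.

## 4. Discussion

Under (C1)–(C3), the GLiDeR bound depends on the sample only through finitely many averages: the scores at $\beta^*$ and the entries of two Gram matrices. This is why no uniform law for the loss is needed, and why misspecification and estimated weights require no extra argument.

As in Blazère et al. (2014), the covariates must be bounded, and $c_n$ decays exponentially in $LB$. Our results concern coefficient error above a given penalty level. They do not show that cross-validation chooses such a penalty, or that the selected set is exactly $S$.

## Appendix A: Proof of Theorem 1

**Step 1 - Concentration.** We use Bernstein's inequality in the following form (Boucheron, Lugosi, and Massart, 2013, Theorem 2.10, with variance factor $2n$ and scale $1$). If $E|X|^q\le q!$ for all integers $q\ge2$, then $|\mathbb P_nX-EX|\le2\sqrt{t/n}+t/n$ with probability at least $1-2e^{-t}$.

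Apply this to the entries of $e_jZ_j/(L\sigma)$ and $Z_jZ_j^T/L^2$ for $j=1,2$. There are at most $2p+3+(p+2)^2\le4(2p)^2$ distinct entries. With probability at least $1-8(2p)^{-\nu}$, therefore,

$$\max_j\|\mathbb P_ne_jZ_j\|_\infty\le L\sigma\tau,\qquad \max_{l,l'}|\hat\Sigma_{ll'}-\Sigma_{ll'}|\le L^2\tau,\tag{5}$$

where $\hat\Sigma$ is the sample version of $\Sigma$. The rest of the proof is deterministic.

**Step 2 - Choose a direction.** Put $D=N(\hat\beta-\beta^*)$ and $r=mD$, so that $\sum_g\|\hat\beta_g-\beta_g^*\|_2\le r$. The assumption $\lambda_n\ge\lambda_0$ gives

$$(5\sigma+80c_nLB)L\tau r\le\lambda_nD/4.\tag{6}$$

Let $\delta$ be $\hat\beta-\beta^*$ with each intercept coordinate clipped to $[-r,r]$. Its outcome and treatment blocks satisfy $\|\delta^{(1)}\|_1\le3r$ and $\|\delta^{(2)}\|_1\le2r$. Put $h_j=Z_j^T\delta^{(j)}$. For every subject,

$$|h_j|\le2Lr,\qquad h_j\text{ lies between }0\text{ and }\hat\eta_j-\eta_j^*.\tag{7}$$

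Indeed, $\hat\eta_j-\eta_j^*=u+Ld$, where $|u|\le Lr$ and $d$ is the error in the one intercept that applies to this subject. If $|d|\le r$, then $h_j=u+Ld$. If $d>r$, then $0\le h_j=u+Lr\le u+Ld$. The case $d<-r$ is symmetric.

**Step 3 - Differentiate.** For $0<s\le1$, convexity gives $N(\hat\beta-s\delta)\le(1-s)N(\hat\beta)+sN(\beta^*)$, because $N$ ignores the intercepts. Comparing the objective in (1) at $\hat\beta$ and $\hat\beta-s\delta$, dividing by $s$, and letting $s\downarrow0$, we get

$$\sum_j\mathbb P_n\,\phi_j'(\hat\eta_j)h_j\le\lambda_n\{N(\beta^*)-N(\hat\beta)\}.$$

Since $\phi_j'$ is increasing, (7) gives $\phi_j'(\eta_j^*+h_j)h_j\le\phi_j'(\hat\eta_j)h_j$. Also $|\sum_j\mathbb P_ne_jh_j|\le5\sigma L\tau r$ by (5). Hence

$$Q:=\sum_j\mathbb P_n\{\phi_j'(\eta_j^*+h_j)-\phi_j'(\eta_j^*)\}h_j\le\lambda_n\{N(\beta^*)-N(\hat\beta)\}+5\sigma L\tau r.\tag{8}$$

Now $Q\ge0$ and $N(\hat\beta)\ge D-N(\beta^*)$, so (6) and (8) give $0\le2N(\beta^*)-\tfrac34D$. Thus $D\le3N(\beta^*)$, and $r\le3B$ by (C2).

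**Step 4 - Use the curvature.** By (C2) and (7), $|\eta_j^*|\le2LB$ and $|\eta_j^*+h_j|\le8LB$. The mean value theorem, (5), and $r\le3B$ give

$$Q\ge2c_n\delta^T\hat\Sigma\delta\ge2c_n\big[\delta^T\Sigma\delta-L^2\tau\{(3r)^2+(2r)^2\}\big]\ge2c_n\delta^T\Sigma\delta-78c_nL^2B\tau r.$$

Let $a=N_S(\delta)$, so that $N_{S^c}(\delta)=D-a$. The triangle inequality on $S$ and on $S^c$ gives $N(\beta^*)-N(\hat\beta)\le a-(D-a)+2R$. Inserting both bounds in (8) and using (6),

$$2c_n\delta^T\Sigma\delta+\tfrac34\lambda_nD\le2\lambda_n(a+R).\tag{9}$$

If $a<D/4$, then (9) gives $D\le8R$. Otherwise $N_{S^c}(\delta)\le3a$, so (2) applies and

$$\tfrac34\lambda_nD\le2\lambda_na-\frac{2c_nk}{\zeta^*}a^2+2\lambda_nR\le\frac{\lambda_n^2\zeta^*}{2c_nk}+2\lambda_nR.$$

In both cases (3) holds.

Finally, if $\lambda_n\ge3c_nkR/\zeta^*$, then (3) gives $D\le4\lambda_n\zeta^*/(c_nk)$. The left side of (4) is at most $mD$, which proves (4). ∎

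## Appendix B: Proof of Corollary 1

Repeat Appendix A with $\beta^\dagger$ as the target, so that $R=0$. The only scores that may have nonzero mean are $e_2V_g$ for $g\notin S$, and $|E(e_2V_g)|\le L$ because $|e_2|\le1$. Step 1 bounds their deviations from these means. The right side of (8) therefore gains at most $L\sum_{g\notin S}\|\delta_g\|_2\le Lm'D$. Since $\lambda_n\ge\lambda_0+4Lm'$, inequality (6) still holds with $Lm'D$ added to its left side. The rest is unchanged. ∎
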